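\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf Learning from Arbitrarily Selected Samples:\\ Optimal Rates and the Price of Weighted Empirical Risk Minimization}

\bigskip
\textbf{ABSTRACT}
\end{center}

\noindent
We study agnostic learning when the data of a population are arbitrary and the training sample is a random subset with a known but unrestricted distribution. Chen, Valiant and Valiant asked which collection processes of this kind make accurate learning possible. We answer the question for proper learning of finite classes and VC classes. The minimax excess risk $v$ for choosing between two hypotheses is shown to equal, up to universal constants, an explicit index built from Gaussian conditional variances. Among the processes with a given $v$, the largest minimax excess risk is of order $v^{2/(d+1)}$ for classes of VC dimension $d\geq2$, and of order $\min\{1,v\sqrt M\}$ for $M$ hypotheses. Both rates are attained with one set of weights, which depends only on the process. Plain minimization of a weighted empirical risk is optimal up to a constant for two hypotheses, but not for many. We determine its worst-case excess risk up to constants, and show that it can exceed the minimax value by a factor of order $M/\log M$ for every choice of weights, even signed and random ones.

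\bigskip\noindent
\textbf{Keywords:} Statistical Learning Theory, Sample Selection Bias, Minimax Excess Risk.

\section{Introduction}

Most generalization bounds assume that the training examples are drawn independently. Many datasets are not collected in this way. Surveys interview whole households, respondents recruit their acquaintances, and sensors fail together. Such a sample may be biased and strongly dependent, even when the procedure that produced it is well understood. Chen, Valiant and Valiant \cite{CVV} proposed to model the procedure and to assume nothing about the data. They asked which procedures then allow accurate estimation or learning. Their results concern the estimation of means and of regression coefficients. This article deals with learning.

The population is $[N]=\{1,\ldots,N\}$, and the test distribution is a probability vector $b$ with positive entries. The training sample is a random subset $A\subset[N]$. We call the pair formed by $b$ and the law of $A$ a \textit{design}. There are $M\geq2$ hypotheses, with fixed unknown loss vectors $\ell_1,\ldots,\ell_M\in[-1,1]^N$. Their risks and excess risks are
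\begin{equation}
R_j=\langle b,\ell_j\rangle,\qquad \Delta_j=R_j-\min_kR_k .
\end{equation}
A learner knows the design, observes $A$ and the losses $\ell_j(i)$ for $i\in A$ and $j\leq M$, and returns a possibly randomized index $\widehat\jmath$. The minimax excess risk of the design is
\begin{equation}
V_M=\inf_{\widehat\jmath}\ \sup_{\ell_1,\ldots,\ell_M}\E\,\Delta_{\widehat\jmath}.
\end{equation}
Because of the supremum, the losses may be aligned in any way with the chances of being selected. Duplicating a hypothesis shows that $V_2\leq V_M$.

\medskip\noindent{\bf Learning by reweighting.}
A \textit{weighting} assigns to each sample $A$ a vector $w=w(A)\in\R^N$ that vanishes outside $A$. Negative entries are allowed. Weighted empirical risk minimization (weighted ERM) returns a minimizer of
\begin{equation}\label{eq:wer}
\widehat R_j=\langle w(A),\ell_j\rangle .
\end{equation}
As usual, a guarantee is required to hold for every minimizer, so the best one available is
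$$
W_M=\inf_w\ \sup_{\ell_1,\ldots,\ell_M}\E\max\big\{\Delta_j:\ \widehat R_j=\textstyle\min_k\widehat R_k\big\}.
$$
We write $W_M^{\rm rand}$ for the same quantity when the weights may also use independent randomness. Thus $V_M\leq W_M^{\rm rand}\leq W_M$.

We first characterize $V_2$ for every design, and then determine what the value of $V_2$ implies for larger classes. The table compares the results with the classical rates for $n$ independent draws from a large population, where $V_2$ is of order $v=n^{-1/2}$. All entries are to be truncated at $1$. Those in the last column are exact up to universal constants.

\begin{center}\small
\begin{tabular}{lcc}
\toprule
& independent draws & worst design with $V_2\leq v$\\
\midrule
VC dimension $d\geq2$, best learner & $v\sqrt d$ & $v^{2/(d+1)}$\\
$M$ hypotheses, best learner & $v\sqrt{\log M}$ & $v\sqrt M$\\
$M$ hypotheses, weighted ERM & $v\sqrt{\log M}$ & $v\sqrt{M\min\{M,\log(e+\frac1{v\sqrt M})\}}$\\
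\bottomrule
\end{tabular}
\end{center}

Section \ref{sec:two} constructs the weights and solves the problem with two hypotheses. Section \ref{sec:main} contains the results on VC classes, finite classes and plain weighted ERM. Section \ref{sec:example} describes one family of designs on which all three rates are attained, and section \ref{sec:conclusion} lists what remains open. All proofs are given in the Appendix.

\section{Arbitrary Selection - Choosing between Two Hypotheses}\label{sec:two}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\I\{E\}$ for the indicator of an event, $\E[X;E]$ for $\E[X\I\{E\}]$, and $\T=\{2^k:k\in\mathbb Z\}$. The error of a weighting on $x\in\R^N$ is $\err(x)=\langle w(A)-b,x\rangle$.

Let $\cC$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. For $\Sigma\in\cC$, put
$$
\sigma_A(\Sigma)^2=\min\big\{(w-b)^\top\Sigma(w-b):\ w\text{ vanishes outside }A\big\}.
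$$
If $G\sim\mathcal N(0,\Sigma)$, this is the conditional variance of $\langle b,G\rangle$ given $(G_i)_{i\in A}$. It is at most $1$. We define the \textit{selection index} of the design as
\begin{equation}\label{eq:kappa}
\kappa=\sup_{\Sigma\in\cC}\ \sup_{t>0}\ t\,\PP\{\sigma_A(\Sigma)>t\}\ \in[0,1].
\end{equation}
The next lemma provides the weights used in all our general upper bounds. It also attaches to each sample a scale $s(A)$, which indicates how reliable that sample is.

\begin{lemma}\label{lem:weights}
For every design there exist a weighting $w$, a scale $s=s(A)\in\{0\}\cup\T$ and probability vectors $(\mu_t)_{t\in\T}$ on $[N]$ such that $w=b$ when $s=0$, and:
\begin{itemize}
\item[(i)] $\PP\{s\geq t\}\leq12\kappa/t$ for all $t\in\T$;
\item[(ii)] $\E[\err(x)^2;\,s=t]\leq6\kappa t\sum_i\mu_t(i)x(i)^2$ for all $t\in\T$ and $x\in\R^N$;
\item[(iii)] $\PP\{\max_{j\leq J}|\err(x_j)|\geq\rho\}\leq24\kappa\sqrt J/\rho$ for all $\rho>0$ and $x_1,\ldots,x_J\in[-1,1]^N$.
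\end{itemize}
\end{lemma}

For two hypotheses, no learner improves on these weights by more than a constant factor. We have not tried to optimize the constants.

\begin{theorem}\label{th:two}
For every design, $2^{-17}\kappa\leq V_2\leq W_2\leq48\kappa$. The lower bound holds even if the losses are known to satisfy $\ell_2=-\ell_1$.
\end{theorem}

\begin{remark}
The index can be bracketed by concave programs. The map $\Sigma\mapsto\E\min\{\sigma_A(\Sigma)^2,t^2\}$ is concave, and Markov's inequality together with \eqref{eq:trunc} below gives
$$
\kappa\leq\sup_{t>0}\ \frac1t\ \sup_{\Sigma\in\cC}\E\min\{\sigma_A(\Sigma)^2,t^2\}\leq2\kappa .
$$
\end{remark}

\noindent{\bf Related work.}
The closest work is \cite{CVV}. There, the untruncated program $\sup_\Sigma\E\,\sigma_A(\Sigma)^2$ is used to compute weights whose worst-case mean squared error is within a factor $\pi/2$ of that of the best weights. Brown-Cohen \cite{BC} gives faster algorithms, and a condition under which no mean estimator is accurate. If $\mathsf S$ denotes the value of that program, the resulting weights give $W_M\leq2\sqrt{M\mathsf S}$. One always has $\kappa\leq\sqrt{\mathsf S}$, and the gap can be quadratic: if $A$ is empty with probability $p$ and equals $[N]$ otherwise, then $\kappa=\mathsf S=p$. Recent minimax results for finite populations \cite{AL,KHS} also concern estimation. Theorem \ref{th:two} does not follow by plugging in an optimal estimator, since even the minimax absolute error for the mean can exceed $V_2$ by an unbounded factor (section \ref{sec:example}).

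Learning bounds for weighted ERM have been proved under restrictions on the design. Independent draws with known weights are treated in \cite{CMM}, and the formulation \eqref{eq:wer}, with weights computed from the whole sample, is analysed for independent draws in \cite{VACT}. Survey designs with negative dependence are treated in \cite{CBP,Fit}. VC classes also satisfy a uniform law of large numbers under ergodic sampling, without a rate \cite{AN}. The problem with two hypotheses is a form of minimax regret treatment choice \cite{Manski,Stoye}.

Several classical ideas enter our proofs. Lemma \ref{lem:weights} adapts the factorization arguments of Nikishin, Maurey and Pietsch, see \cite{Maurey,PisierGT}. The prior in Theorem \ref{th:two} starts from Gaussian sign rounding \cite{Nesterov}. Learning over a net goes back to \cite{BI}, and chaining with second moments only can be found in \cite{Pisier}. The regularizer of subsection \ref{subsec:finite} comes from bandit problems \cite{AB,ZS}, and the use of parities in section \ref{sec:example} is familiar from statistical query lower bounds \cite{Kearns}.

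\section{Weighted Risk Minimization - Optimal Guarantees}\label{sec:main}

In this section, $w$, $s$ and $\mu_t$ are those of Lemma \ref{lem:weights}. They do not depend on the class to be learned. When $s=0$ the risks are known exactly, and the learners below return an exact minimizer.

\subsection{Learning VC Classes}

Let $\cH\subset\{-1,+1\}^N$ be a known class of classifiers and $y\in[-1,1]^N$ an unknown vector of labels, observed on $A$. The loss of $h\in\cH$ is $\ell_h(i)=-h(i)y(i)$. For binary labels this is $2\I\{h(i)\neq y(i)\}-1$, and in general $|y(i)|$ acts as a misclassification cost. Let $V(\cH)$ be the minimax excess risk among learners that return an element of $\cH$.

Suppose that $\cH$ has VC dimension at most $d$, with $d\geq2$. On the event $\{s=t\}$, our learner measures the distance between two classifiers by the mass that $(b+\mu_t)/2$ gives to the set where they disagree. It takes a net of $\cH$ with radius of order $\max\{t,\kappa\}^{2/(d+1)}$, and minimizes the weighted empirical risk over this net. Less reliable samples thus lead to coarser nets.

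\begin{theorem}\label{th:vc}
Let $d\geq2$. For every design and every class of VC dimension at most $d$, this learner has expected excess risk $\lesssim\kappa^{2/(d+1)}$. Moreover, for all $v\in(0,1]$,
$$
\sup V(\cH)\asymp v^{2/(d+1)},
$$
where the supremum is over all designs with $V_2\leq v$ and all classes of VC dimension at most $d$. The lower bound holds with binary labels.
\end{theorem}

The constants depend neither on $d$ nor on $N$. The class of the two constant classifiers corresponds to the case $\ell_2=-\ell_1$ of Theorem \ref{th:two}. The two theorems therefore identify the designs under which learning is possible.

\begin{corollary}
Fix $d\geq1$. Along a sequence of designs, the supremum of $V(\cH)$ over the classes of VC dimension at most $d$ tends to $0$ if and only if $\kappa\to0$.
\end{corollary}

\begin{remark}
Let $A$ consist of $n$ pairwise independent draws from a training distribution $b'$, with $\sum_ib(i)^2/b'(i)\leq B$. The importance weights show that $\E\,\sigma_A(\Sigma)^2\leq B/n$ for all $\Sigma\in\cC$. Hence $\kappa\leq\sqrt{B/n}$, and Theorem \ref{th:vc} gives the rate $(B/n)^{1/(d+1)}$.
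\end{remark}

\subsection{Learning Finite Classes}\label{subsec:finite}

We return to $M$ arbitrary loss vectors. When $s>0$, we draw $\widehat\jmath$ from the probability vector $\widehat p$ that minimizes $\sum_jp_j\widehat R_j-2s\sum_j\sqrt{p_j}$. Explicitly,
\begin{equation}\label{eq:tsallis}
\widehat p_j=\frac{s^2}{(\widehat R_j-\widehat\lambda)^2},
\end{equation}
where $\widehat\lambda<\min_j\widehat R_j$ is the unique number for which these probabilities sum to one.

\begin{theorem}\label{th:finite}
For every design, the rule \eqref{eq:tsallis} has expected excess risk at most $1152\,\kappa\sqrt M$. Moreover, for all $M\geq2$ and $v\in(0,1]$,
$$
\sup\{V_M:\ V_2\leq v\}\asymp\min\{1,v\sqrt M\}.
$$
\end{theorem}

The normalizer $\widehat\lambda$ depends on all $M$ estimated risks. The proof linearizes the equation that defines it, which bounds its deviation by the error of $w$ on one deterministic vector.

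\subsection{The Price of Plain Weighted ERM}

We now show that the regularization in \eqref{eq:tsallis} cannot be replaced by a better choice of weights. Set
$$
\Psi_M(v)=\min\left\{1,\ vM,\ v\sqrt{M\log\Big(e+\frac1{v\sqrt M}\Big)}\right\}.
$$

\begin{theorem}\label{th:plain}
For every design, the weighting of Lemma \ref{lem:weights} shows that $W_M\lesssim\Psi_M(\kappa)$. Moreover, for all $M\geq2$ and $v\in(0,1]$,
$$
\sup\{W_M:\ V_2\leq v\}\asymp\Psi_M(v).
$$
\end{theorem}

Relative to Theorem \ref{th:finite}, plain minimization loses a factor that grows like the square root of a logarithm as $v$ decreases. The factor saturates at $\sqrt M$ once $v$ is exponentially small in $M$. Our last result compares weighted ERM with the best learner on the same design.

\begin{theorem}\label{th:price}
Let $M\geq2$. Every design satisfies $W_M\lesssim MV_M$. Conversely, there is a design in which at most one individual is ever missing, $V_M>0$, and
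$$
W_M^{\rm rand}\geq\frac{M}{768\log M}\,V_M .
$$
\end{theorem}

\section{An Extremal Family of Designs}\label{sec:example}

Fix $m=2^r\geq2$, an integer $L\geq1$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:cond}
2\varepsilon\sqrt m\,16^L\leq1 .
\end{equation}
The population consists of an individual $0$ and of $L$ disjoint blocks $U_1,\ldots,U_L$, each a copy of $\F_2^r$. Block $U_k$ has mass $g_k=16^{-k}$, spread uniformly. Individual $0$ carries the remaining mass, which is at least $14/15$. Let $\chi_a(u)=(-1)^{a\cdot u}$, $a\in\F_2^r$, be the characters of $\F_2^r$.

With probability $\pi_k=\varepsilon\sqrt m/g_k$, the sample has \textit{level} $k$. In that case $a\neq0$ and $\omega\in\{-1,+1\}$ are drawn uniformly, and the sample $A(k,a,\omega)$ is the whole population except the half block $\{u\in U_k:\chi_a(u)=\omega\}$. Condition \eqref{eq:cond} gives $\sum_k\pi_k\leq1$. With the remaining probability, everyone is observed. We denote this design by $\mathcal D(m,L,\varepsilon)$.

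\begin{lemma}\label{lem:family}
The design $\mathcal D(m,L,\varepsilon)$ satisfies $\kappa\leq4\varepsilon$, and hence $V_2\leq192\varepsilon$.
\end{lemma}

The bound does not depend on $m$ or $L$. Informally, a loss vector can be strongly correlated with only a few characters, and the comparison of two hypotheses is affected mainly by the level whose noise matches their difference in risk. A larger class can devote different hypotheses to different characters and levels.

The family also separates learning from estimation. Take $m=2$ and let the entries of $x$ be independent random signs. At level $k$, an individual of mass $g_k/2$ is missing. Every estimator of $\langle b,x\rangle$ therefore has mean absolute error at least $\sum_k\pi_kg_k/2=L\varepsilon/\sqrt2$, while $V_2\leq192\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

The index \eqref{eq:kappa} determines whether a known selection process allows agnostic learning, and one weighting gives the best rates that can be expressed through this index, for finite classes and for VC classes. These rates are optimal over all designs with a given index. Particular designs, such as independent sampling, allow faster ones. Plain weighted ERM falls short of the optimal rate for finite classes, and its worst ratio to $V_M$ lies between the orders $M/\log M$ and $M$. We have not closed this logarithmic gap. We also leave open the exact rate for $d=1$ and the rates for improper learners.

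\section*{Appendix - Technical Proofs}

If $\kappa=0$, taking for $\Sigma$ the identity shows that $A=[N]$ almost surely. All the upper bounds then hold with $w=b$ and $s=0$. We therefore assume $\kappa>0$, and we ignore samples of probability zero.

\subsection*{Proof of Lemma \ref{lem:weights}}

\noindent{\bf One scale.} Fix $t\in\T$. For every $\Sigma\in\cC$,
\begin{equation}\label{eq:trunc}
\E\min\{\sigma_A(\Sigma)^2,t^2\}=\int_0^t2u\,\PP\{\sigma_A(\Sigma)>u\}\,du\leq2\kappa t .
\end{equation}
Call a \textit{strategy} a pair $(E,w)$, where $E$ is a set of samples and $w$ is a weighting. Its cost is the affine function of $\Sigma$ given by
$$
\E\big[(w-b)^\top\Sigma(w-b);\,A\in E\big]+t^2\,\PP\{A\notin E\}.
$$
By \eqref{eq:trunc}, each $\Sigma$ admits a strategy of cost strictly less than $3\kappa t$. Since $\cC$ is compact, finitely many strategies $(E^l,w^l)$ suffice for all $\Sigma$. Since $\cC$ is also convex, the minimax theorem gives probabilities $\lambda_l$ such that the average cost is at most $3\kappa t$ for every $\Sigma\in\cC$.

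Put $a(A)=\sum_l\lambda_l\I\{A\in E^l\}$ and $E_t=\{A:a(A)\geq1/2\}$. For $A\in E_t$, let
$$
w_t(A)=\frac1{a(A)}\sum_l\lambda_l\I\{A\in E^l\}\,w^l(A),
$$
and set $Q_t=\E[(w_t-b)(w_t-b)^\top;\,A\in E_t]$. By Jensen's inequality, the average cost is at least $\frac12\tr(Q_t\Sigma)+\frac12t^2\,\PP\{A\notin E_t\}$. Hence
\begin{equation}\label{eq:onescale}
\PP\{A\notin E_t\}\leq6\kappa/t,\qquad\max_{\Sigma\in\cC}\tr(Q_t\Sigma)\leq6\kappa t .
\end{equation}
The dual of this semidefinite program is to minimize $\tr\Lambda$ over the diagonal matrices $\Lambda\succeq Q_t$. Both programs are strictly feasible, so their values are equal and attained. As $Q_t\succeq0$, the optimal $\Lambda$ has nonnegative entries. There is thus a probability vector $\mu_t$ with $Q_t\preceq6\kappa t\operatorname{diag}(\mu_t)$.

\medskip\noindent{\bf Combining the scales.} For the sample $[N]$, put $s=0$ and $w=b$. Let $A_0\neq[N]$ be a sample. By the first bound in \eqref{eq:onescale}, $A_0\in E_t$ for all large $t$. By the second, $A_0\in E_t$ implies
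$$
\PP\{A=A_0\}\min_ib(i)^2\leq\tr Q_t\leq6\kappa t,
$$
which fails for small $t$. We may therefore define $s(A_0)=\min\{t\in\T:A_0\in E_t\}$ and $w(A_0)=w_{s(A_0)}(A_0)$.

If $s\geq t$ then $A\notin E_{t/2}$, which gives (i). If $s=t$ then $A\in E_t$ and $w=w_t$, which gives (ii). For real $u>0$ and $x\in[-1,1]^N$, (i) yields $\PP\{s>u\}\leq12\kappa/u$, and summing (ii) over $t\leq u$ yields $\E[\err(x)^2;s\leq u]\leq12\kappa u$. The probability in (iii) is therefore at most $12\kappa/u+12J\kappa u/\rho^2$. Take $u=\rho/\sqrt J$. \qed

\subsection*{Proof of Theorem \ref{th:two}}

\noindent{\bf Upper bound.} Suppose that the two risks differ by $\Delta>0$. If the worse hypothesis minimizes \eqref{eq:wer}, then $|\err((\ell_1-\ell_2)/2)|\geq\Delta/2$. By Lemma \ref{lem:weights}(iii), this has probability at most $48\kappa/\Delta$.

\medskip\noindent{\bf A prior for the lower bound.} Choose $\Sigma\in\cC$ and $t>0$ with $t\,\PP\{\sigma_A(\Sigma)>t\}\geq2\kappa/3$. Let $G\sim\mathcal N(0,\Sigma)$, let $f(G)$ be its vector of signs, and let $\theta(G)=\langle b,f(G)\rangle$. The matrix $\Sigma'=\E[f(G)f(G)^\top]$ belongs to $\cC$, so $\PP\{\sigma_A(\Sigma')>3t\}\leq\kappa/(3t)$. Consequently the set of samples
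$$
\mathcal A=\{A:\ \sigma_A(\Sigma)>t,\ \sigma_A(\Sigma')\leq3t\}
$$
has probability at least $\kappa/(3t)$. Put $\tau=\min\{300t,1/2\}$, let $Y$ be uniform on $[-\tau,\tau]$ and independent of $G$, and define
$$
\ell_1(i)=\frac{f(G)_i-\theta(G)}4+Y,\qquad\ell_2=-\ell_1 .
$$
These losses lie in $[-1,1]$, and $R_1=Y=-R_2$. We show that, under this prior, every learner has expected excess risk at least $t/38400$ on each fixed $A\in\mathcal A$. This gives $V_2\geq\kappa/115200\geq2^{-17}\kappa$.

\medskip\noindent{\bf A reflection that the sample cannot detect.} Fix $A\in\mathcal A$. Let $w$ attain $\sigma_A(\Sigma)$ and put $Z=Z(G)=\langle b-w,G\rangle/\sigma_A(\Sigma)$. This is a standard Gaussian variable, independent of $(G_i)_{i\in A}$. The vector $c=\E[ZG]$ thus vanishes on $A$, and $\langle b,c\rangle=\langle b-w,c\rangle=\sigma_A(\Sigma)$.

Let $G'=G-2Zc$. Since $G-Zc$ is independent of $Z$, the vector $G'$ has the same law as $G$. It agrees with $G$ on $A$. Also $Z(G')=-Z(G)$, so $G\mapsto G'$ is an involution. Put $D=\theta(G)-\theta(G')$. From $\E[Z\sign(G_i)]=\sqrt{2/\pi}\,c_i$ we get
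$$
\E[DZ]=2\sqrt{2/\pi}\,\sigma_A(\Sigma)>1.59\,t .
$$
Next let $w'$ attain $\sigma_A(\Sigma')$. Since $f(G)-f(G')$ vanishes on $A$, we have $D=\langle b-w',f(G)-f(G')\rangle$, whence $\|D\|_2\leq2\sigma_A(\Sigma')\leq6t$. The inequalities of H\"older and Chebyshev give
$$
\E\big[|DZ|;\,|D|>1200t\big]\leq\|D\|_2\|Z\|_4\,\PP\{|D|>1200t\}^{1/4}\leq\frac{6\cdot3^{1/4}}{\sqrt{200}}\,t<0.56\,t .
$$
So $\E[DZ;|D|\leq1200t]\geq t$, and the Cauchy--Schwarz inequality gives $\E[D^2;|D|\leq1200t]\geq t^2$. As $|D|\leq2$ always, it follows that
\begin{equation}\label{eq:D}
\E\big[D^2;\,|D|\leq4\tau\big]\geq t^2 .
\end{equation}

\noindent{\bf Pairing the instances.} The map $(G,y)\mapsto(G',y')$, with $y'=y-D/4$, is an involution. It preserves the product of the law of $G$ and Lebesgue measure, and it leaves the losses on $A$ unchanged. It maps the set
$$
S=\{(G,y):\ |D|\leq4\tau,\ y\text{ lies strictly between }0\text{ and }D/4\}
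$$
onto itself. On $S$, the numbers $y$ and $y'$ lie in $[-\tau,\tau]$ and have opposite signs. The learner behaves identically on the two paired instances, so its expected excess risks on them sum to at least $2\min\{|y|,|y'|\}$. The integral of $\min\{|y|,|y'|\}$ over the interval between $0$ and $D/4$ is $D^2/64$, and $Y$ has density $1/(2\tau)$. By \eqref{eq:D}, the expected excess risk on $A$ is at least
$$
\frac{\E[D^2;\,|D|\leq4\tau]}{128\,\tau}\geq\frac t{38400},
$$
as required. \qed

\subsection*{Proof of Lemma \ref{lem:family}}

On $A(k,a,\omega)$, use the weights $2b$ on the observed half of $U_k$ and $b$ outside $U_k$. Their error on a vector $x$ is
\begin{equation}\label{eq:natural}
-\omega\,g_k\cdot\frac1m\sum_{u\in U_k}x(u)\chi_a(u).
\end{equation}
Put $s_k=g_k/\sqrt m$, so that $\pi_k=\varepsilon/s_k$. Apply \eqref{eq:natural} to $x=G\sim\mathcal N(0,\Sigma)$. By Parseval's identity, the mean of $\sigma_A(\Sigma)^2$ given level $k$ is at most $g_k^2/(m-1)\leq2s_k^2$. Markov's inequality then gives
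$$
t\,\PP\{\sigma_A(\Sigma)>t\}\leq\varepsilon\sum_k\min\Big\{\frac t{s_k},\frac{2s_k}t\Big\}\leq2\sqrt2\cdot\frac{16}{15}\,\varepsilon\leq4\varepsilon,
$$
because the sum splits into two geometric series with ratio $1/16$ and terms at most $\sqrt2$. The bound on $V_2$ follows from Theorem \ref{th:two}. \qed

\subsection*{Proof of Theorem \ref{th:vc}}

Write $\alpha=2/(d+1)\leq2/3$. We use Haussler's bound \cite{Haussler}: for any probability measure $\nu$ and $\eta\in(0,1]$, a class of VC dimension at most $d$ contains an $\eta$-net for the distance $\nu\{h\neq h'\}$ with at most $e(d+1)(2e/\eta)^d$ elements.

\medskip\noindent{\bf Upper bound.} Fix $t\in\T$, and put $u=\max\{t,\kappa\}$ and $\nu=(b+\mu_t)/2$. Let $K$ be the largest nonnegative integer with $256\cdot2^K\leq u^{-\alpha}$, or $K=0$ if there is none. In both cases $2^{-K}\leq512u^\alpha$. For $1\leq k\leq K$, let $\cH_k$ be a $2^{-k}$-net as above, and let $\cH_0$ be any singleton in $\cH$. On $\{s=t\}$, the learner minimizes the weighted empirical risk over $\cH_K$.

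For $d\geq2$ we have $e(d+1)(2e)^d\leq256^{d-1}$. Since $\alpha(d-1)/2=1-\alpha$, this gives
\begin{equation}\label{eq:entropy}
\sum_{k=1}^K\big(2^{-k}|\cH_k|\big)^{1/2}\leq\sum_{k=1}^K(256\cdot2^k)^{(d-1)/2}\leq4u^{\alpha-1}.
\end{equation}
Link each $h\in\cH_k$ to some $h^-\in\cH_{k-1}$ with $\nu\{h\neq h^-\}\leq2^{1-k}$, and set $T_k=\max_{h\in\cH_k}|\err(\ell_h-\ell_{h^-})|$. As $\mu_t\leq2\nu$, we have $\sum_i\mu_t(i)(\ell_h(i)-\ell_{h^-}(i))^2\leq16\cdot2^{-k}$. Lemma \ref{lem:weights}(ii) and the Cauchy--Schwarz inequality yield
$$
\E[T_k;\,s=t]\leq\big(96\kappa t\,2^{-k}|\cH_k|\,\PP\{s=t\}\big)^{1/2}.
$$
As $b\leq2\nu$, some element of $\cH_K$ has excess risk at most $4\cdot2^{-K}$. Following the links from this element and from the learner's output down to $\cH_0$, we see that the excess risk $\Delta$ of the output is at most $4\cdot2^{-K}+2\sum_{k=1}^KT_k$. With \eqref{eq:entropy},
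$$
\E[\Delta;\,s=t]\lesssim u^\alpha\,\PP\{s=t\}+u^{\alpha-1}\big(\kappa t\,\PP\{s=t\}\big)^{1/2}.
$$
The sum of the right-hand side over $t\leq\kappa$ is at most $\kappa^\alpha+\kappa^{\alpha-1}\sum_{t\leq\kappa}\sqrt{\kappa t}\lesssim\kappa^\alpha$. For $t>\kappa$, Lemma \ref{lem:weights}(i) shows that the right-hand side is $\lesssim\kappa t^{\alpha-1}$. These bounds form a geometric series with ratio at most $2^{-1/3}$, whose sum is $\lesssim\kappa^\alpha$. Thus $\E\Delta\lesssim\kappa^\alpha$, and Theorem \ref{th:two} gives $V(\cH)\lesssim v^\alpha$ when $V_2\leq v$.

\medskip\noindent{\bf Lower bound.} Let $q$ be the smallest power of two with $q\geq(6/v)^\alpha$. Then $2\leq q\lesssim v^{-\alpha}$. Take $\mathcal D(m,1,\varepsilon)$ with $m=q^{d+1}$ and $\varepsilon=1/(32\sqrt m)$. Here $\pi_1=1/2$, and Lemma \ref{lem:family} gives $V_2\leq6q^{-(d+1)/2}\leq v$.

Identify $U_1$, as an additive group, with $\F_q^{d+1}$. Its characters can be indexed as $\chi_z(u)=\psi(z\cdot u)$, $z\in\F_q^{d+1}$, where $\psi:\F_q\to\{-1,+1\}$ is a nontrivial additive character. For $j\in\F_q^{d+1}\setminus\{0\}$, let $h_j(u)=2\I\{j\cdot u=0\}-1$ on $U_1$, and let $h_j$ equal $1$ on individual $0$.

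Consider a set shattered by this class. It is contained in $U_1$, and each of its points lies outside some linear hyperplane that contains the others. The set is therefore linearly independent. It also lies in a hyperplane, so it has at most $d$ points. Hence the VC dimension is at most $d$.

Draw $z$ uniformly from $\F_q^{d+1}$. Let the labels be $\chi_z$ on $U_1$ and $1$ on individual $0$. We have
$$
\frac1m\sum_{u\in U_1}\I\{j\cdot u=0\}\chi_z(u)=\frac1q\,\I\{z\in\F_qj\}.
$$
For $z\neq0$, the classifier $h_j$ thus has excess risk $2g_1/q$ unless $\F_qj=\F_qz$. On the sample $A(1,a,-1)$, all observed points of $U_1$ satisfy $\chi_a=1$, so $z$ and $z+a$ produce the same observations. If $z\notin\F_qa$, then $z$ and $z+a$ span different lines, and no classifier is optimal for both. The event $\{z\notin\F_qa\}$ is invariant under $z\mapsto z+a$ and has probability $1-q^{-d}\geq3/4$. Therefore
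$$
V(\cH)\geq\frac{\pi_1}2\cdot\frac34\cdot\frac12\cdot\frac{2g_1}q=\frac3{256\,q}\gtrsim v^\alpha,
$$
which completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:finite}}

\noindent{\bf Upper bound.} Number the hypotheses so that $0=\Delta_1\leq\cdots\leq\Delta_M$. Fix $t\in\T$. Let $p_j(t)=t^2/a_j^2$, with $a_j=R_j-\lambda>0$, be the probabilities \eqref{eq:tsallis} computed from the true risks at scale $t$. They are nonincreasing in $j$, and $a_j>\Delta_j$. Hence, when $\Delta_j>0$,
\begin{equation}\label{eq:ideal}
p_j(t)\leq\min\{1/j,\ t^2/\Delta_j^2\}.
\end{equation}
On $\{s=t\}$ we have $\widehat p_j=t^2/\widehat a_j^{\,2}$, where $\widehat a_j=a_j+\err(\ell_j)-(\widehat\lambda-\lambda)>0$. By convexity of $a\mapsto a^{-2}$,
$$
1=\sum_j\frac{t^2}{\widehat a_j^{\,2}}\geq1-2t^2\sum_j\frac{\widehat a_j-a_j}{a_j^3}.
$$
It follows that $\widehat\lambda-\lambda\leq\err(\bar\ell)$, where $\bar\ell=\sum_ja_j^{-3}\ell_j/\sum_ja_j^{-3}$. The vectors $x_j=(\ell_j-\bar\ell)/2$ are deterministic and lie in $[-1,1]^N$, and we have shown that $\widehat a_j\geq a_j+2\err(x_j)$.

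If $|\err(x_j)|\leq a_j/4$, then $\widehat p_j\leq4p_j(t)$. Otherwise $\widehat p_j\leq1\leq16\,p_j(t)\err(x_j)^2/t^2$. Parts (i) and (ii) of Lemma \ref{lem:weights} give
$$
\E[\widehat p_j;\,s=t]\leq p_j(t)\Big(\frac{48\kappa}t+\frac{96\kappa}t\Big)=\frac{144\kappa\,p_j(t)}t .
$$
For $\Delta_j>0$, we use \eqref{eq:ideal} and split the sum over $t\in\T$ at $\Delta_j/\sqrt j$:
$$
\sum_t\frac{\Delta_jp_j(t)}t\leq\sum_{t\leq\Delta_j/\sqrt j}\frac t{\Delta_j}+\sum_{t>\Delta_j/\sqrt j}\frac{\Delta_j}{jt}\leq\frac4{\sqrt j}.
$$
The expected excess risk is thus at most $576\kappa\sum_{j\leq M}j^{-1/2}\leq1152\kappa\sqrt M$. Theorem \ref{th:two} and the trivial bound $V_M\leq2$ give the upper bound on the supremum.

\medskip\noindent{\bf Lower bound.} Let $m=2^r$ be the largest power of two not exceeding $M$, and let $\varepsilon=\min\{v/192,1/(32\sqrt m)\}$. The design $\mathcal D(m,1,\varepsilon)$ has $V_2\leq v$. Draw $z$ uniformly from $\F_2^r$. For $j\in\F_2^r$, let $\ell_j=-\chi_{j+z}$ on $U_1$ and $\ell_j(0)=0$ on individual $0$. Give zero loss to the remaining hypotheses. Every hypothesis other than $z$ has excess risk $g_1$. On $A(1,a,-1)$, the values $z$ and $z+a$ produce the same observations, so the learner errs with probability at least $1/2$. Hence $V_M\geq\pi_1g_1/4=\varepsilon\sqrt m/4\gtrsim\min\{1,v\sqrt M\}$. \qed

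\subsection*{Proof of Theorem \ref{th:plain}}

The function $\Psi_M$ is nondecreasing, and $\Psi_M(Cv)\leq C\Psi_M(v)$ for $C\geq1$.

\medskip\noindent{\bf Upper bound.} Let hypothesis $1$ be optimal. For $\rho\in\T$ with $\rho\leq2$, let $M_\rho$ be the number of hypotheses with $\rho/2<\Delta_j\leq\rho$. If such a hypothesis $j$ minimizes \eqref{eq:wer}, then $|\err((\ell_j-\ell_1)/2)|\geq\rho/4$. By Lemma \ref{lem:weights}(iii), the probability that this happens for at least one of them is at most $96\kappa\sqrt{M_\rho}/\rho$. For every $\gamma\geq0$, the expected excess risk of the worst minimizer is therefore at most
$$
\gamma+96\kappa\sum_{\rho\in\T,\ \gamma<\rho\leq2}\sqrt{M_\rho}.
$$
With $\gamma=0$ this is at most $96\kappa M$. With $\gamma=\kappa\sqrt M$, the sum has $\lesssim\log(e+1/\gamma)$ terms, and the Cauchy--Schwarz inequality gives a bound $\lesssim\kappa\sqrt{M\log(e+1/\gamma)}$. Excess risks never exceed $2$, so $W_M\lesssim\Psi_M(\kappa)$. By Theorem \ref{th:two}, this is $\lesssim\Psi_M(v)$ when $V_2\leq v$.

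\medskip\noindent{\bf Lower bound.} We first prove that, on $\mathcal D(m,L,\varepsilon)$,
\begin{equation}\label{eq:Wlow}
W_M\geq L\varepsilon\sqrt m/16\qquad\text{whenever }M\geq Lm .
\end{equation}
Fix a weighting and put $c_k=(1+1/k)/2$, a strictly decreasing sequence in $(1/2,1]$. Let $\beta_k(i)=c_k$ if $i$ belongs to a block $U_l$ with $l>k$, and $\beta_k(i)=c_kg_k/8$ otherwise. For each $k\leq L$ and $a\neq0$, write $A=A(k,a,-1)$ and $w=w(A)$, and define a hypothesis of level $k$ by
$$
\ell_{k,a}(i)=\begin{cases}c_k&\text{if }i\notin A,\\-\beta_k(i)\sign(w(i))&\text{if }i\in A.\end{cases}
$$
This uses $L(m-1)<M$ hypotheses. The others have zero loss. The risk of $\ell_{k,a}$ is at least $c_kg_k(\frac12-\frac1{15}-\frac18)\geq g_k/8$, so the minimal risk is $0$.

On the sample $A(k,a,-1)$, the weighted risk of $\ell_{k,a}$ is $-\sum_i|w(i)|\beta_k(i)$. Every hypothesis of level greater than $k$, and every zero hypothesis, satisfies $|\ell(i)|<\beta_k(i)$ for all $i$. Its weighted risk is therefore at least that of $\ell_{k,a}$, and strictly larger unless $w=0$. Hence some minimizer has level at most $k$, and its excess risk is at least $g_k/8$. Summing over these samples gives $\sum_k(\pi_k/2)(g_k/8)$, which is \eqref{eq:Wlow}.

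Now take
$$
\varepsilon=\min\Big\{\frac v{192},\frac1{32\sqrt M}\Big\},\qquad
L=\min\Big\{\Big\lfloor\frac M2\Big\rfloor,\ \Big\lfloor\log_{16}\frac1{2\varepsilon\sqrt M}\Big\rfloor\Big\}\geq1,
$$
and let $m\geq2$ be the largest power of two not exceeding $M/L$. Condition \eqref{eq:cond} holds, and $V_2\leq v$. We have $L\gtrsim\min\{M,\log(e+1/(\varepsilon\sqrt M))\}$, so \eqref{eq:Wlow} gives $W_M\gtrsim\varepsilon\sqrt{ML}\gtrsim\Psi_M(\varepsilon)$. If $\varepsilon=v/192$, then $\Psi_M(\varepsilon)\geq\Psi_M(v)/192$. Otherwise $\Psi_M(\varepsilon)\geq1/32\geq\Psi_M(v)/32$. \qed

\subsection*{Proof of Theorem \ref{th:price}}

Theorems \ref{th:two} and \ref{th:plain} give $W_M\lesssim M\kappa\lesssim MV_2\leq MV_M$. For the converse, take $\mathcal D(2,L,\varepsilon)$ with $L=M+512M^3$ and any $\varepsilon>0$ satisfying \eqref{eq:cond}. At most one individual is missing, and $V_M>0$ because $\kappa>0$. It suffices to show that $V_M\leq12\varepsilon\log M$ and $W_M^{\rm rand}\geq\varepsilon M/64$.

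\medskip\noindent{\bf A good learner.} On the complete sample, return an optimal hypothesis. On a sample of level $k$, use the weights in \eqref{eq:natural}, for which $|\widehat R_j-R_j|\leq g_k$, and draw $j$ with probability proportional to $\exp(-\widehat R_j/g_k)$. The expected excess risk on such a sample is at most $e^2\,\Gamma(16^k)$, where
$$
\Gamma(\beta)=\frac{\sum_j\Delta_je^{-\beta\Delta_j}}{\sum_je^{-\beta\Delta_j}}=-\frac d{d\beta}\log\sum_je^{-\beta\Delta_j}.
$$
The function $\Gamma$ is nonnegative and nonincreasing, and its integral over $(0,\infty)$ is at most $\log M$. Hence $\sum_k16^k\Gamma(16^k)\leq\frac{16}{15}\log M$. Since $\pi_k=\sqrt2\,\varepsilon\,16^k$, we obtain $V_M\leq\frac{16}{15}\sqrt2\,e^2\varepsilon\log M\leq12\varepsilon\log M$.

\medskip\noindent{\bf Randomized weights.} Let $A_k=A(k,1,-1)$ and let $i_k$ be the individual missing from it. Then $b(i_k)=g_k/2$ and $\PP\{A=A_k\}=\varepsilon/(\sqrt2\,g_k)$. Write $\delta_i$ for the indicator vector of individual $i$. Fix a randomized weighting, let $w_k$ be the random vector that it uses on $A_k$, and define
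$$
\rho_k=\Big(\sum_{l>k}w_k(i_l)^2\Big)^{1/2},\qquad B_k=\{\rho_k\geq2Mg_k\,w_k(0)\}.
$$
Let $I=\{M+1,\ldots,L\}$. Then $|I|=512M^3$, and $Mg_k\leq1$ for $k\in I$.

\textit{Case 1: $\PP(B_k)\geq1/2$ for some $k\in I$.} Let the $\xi_l$ be independent random signs. Give one hypothesis the loss $Mg_k\delta_0+\sum_{l>k}\xi_l\delta_{i_l}$, and give zero loss to all the others. The first has risk at least $\frac{14}{15}Mg_k-\frac1{30}g_k\geq Mg_k/2$. On $B_k$, its weighted risk under $w_k$ is at most $\rho_k/2+X$, where $X=\sum_{l>k}\xi_lw_k(i_l)$. Given $w_k$, the variable $X$ is symmetric, with $\E X^2=\rho_k^2$ and $\E X^4\leq3\rho_k^4$. The Paley--Zygmund inequality gives $\PP\{X\leq-\rho_k/2\mid w_k\}\geq3/32$. When both events occur, the first hypothesis is a minimizer. The expected excess risk, averaged over the signs, is thus at least
$$
\frac\varepsilon{\sqrt2\,g_k}\cdot\frac12\cdot\frac3{32}\cdot\frac{Mg_k}2\geq\frac{\varepsilon M}{64}.
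$$

\textit{Case 2: $\PP(B_k)<1/2$ for all $k\in I$.} Draw a uniformly random subset $J\subset I$ with $M-1$ elements. Use the zero loss together with the losses $x_k=\delta_{i_k}-(g_k/4)\delta_0$, $k\in J$. The excess risk of $x_k$ is at least $g_k/4$.

Fix $k\in I$. Outside $B_k$ we have $w_k(0)>0$, and at most $256M^2$ indices $l>k$ satisfy $|w_k(i_l)|\geq g_kw_k(0)/8$. Conditionally on such a $w_k$ and on $k\in J$, the set $J$ contains one of these indices with probability at most $256M^2(M-2)/(|I|-1)\leq1/2$. Suppose that it contains none. Then, for every $l\in J$ with $l>k$,
$$
\langle w_k,x_l\rangle>-\Big(\frac18+\frac1{64}\Big)g_kw_k(0)>-\frac14g_kw_k(0)=\langle w_k,x_k\rangle,
$$
and the last quantity is negative. Every minimizer on $A_k$ is therefore some $x_l$ with $l\leq k$, and has excess risk at least $g_k/4$. The expected excess risk, averaged over $J$, is at least
$$
\sum_{k\in I}\PP\{k\in J\}\cdot\frac\varepsilon{\sqrt2\,g_k}\cdot\frac12\cdot\frac12\cdot\frac{g_k}4=\frac{(M-1)\varepsilon}{16\sqrt2}\geq\frac{\varepsilon M}{64}.
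$$
In both cases, some fixed choice of losses gives expected excess risk at least $\varepsilon M/64$. \qed

\end{document}
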